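# RANK STATISTICS ON-LINE: WHY KENDALL'S TAU IS EXCEPTIONAL

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistics of Kendall, Spearman and Hoeffding can each be computed in $O(N\log N)$ time. We ask which rank statistics stay cheap when their exact value must be reported after every observation, and give an answer for all rank U- and V-statistics of fixed order and dimension. For weighted samples on a real-number RAM, such a statistic takes nearly linear time if it is a polynomial in sums over pairs and statistics of single coordinates. Otherwise it takes $\Omega(N^{3/2})$ time, even on random data. No conjecture is assumed. For sums of a polynomial in the empirical distribution functions, the exact exponent is $2-1/\kappa$, where $\kappa$ is a matching number. Thus the weighted Spearman and Hoeffding statistics take $\Theta(N^{3/2})$ time, and no weighted statistic of the class whose population value characterizes independence is cheaper. For unweighted samples we prove a reduction in place of a lower bound: in the plane, every statistic of the class with rational kernels is a polynomial in $N$ and Kendall's $S$, or is at least as hard as counting triangles in a sparse graph.

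## 1. Introduction

In his study of statistical algorithms, [Shamos (76)] observed that the mean and the median have the same complexity, but cease to when an answer is demanded after each observation. He went on to give $O(N\log N)$ algorithms for the statistics of Spearman, Kendall and Hoeffding, without putting them to the same test. He also speculated that a procedure might be statistically deficient merely because it is too cheap.

What happens to the rank statistics on-line? One new point can change all of the old ranks, and the on-line methods proposed for Spearman's coefficient are approximate [Xiao (17), Stephanou (21)]. Kendall's statistic escapes the difficulty because it is a sum over pairs. We will show that, among rank statistics of fixed order, this is essentially the only escape. When the observations carry real weights the lower bounds are unconditional, and for the classical statistics they are tight. In that setting they confirm a form of Shamos's speculation: every statistic of the class that can be computed on-line in $o(N^{3/2})$ time has a population value that is blind to some dependence.

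We are concerned only with exact values. Approximations are outside our scope, and so are statistics not of fixed order, such as Spearman's footrule or the coefficient of [Chatterjee (21)]. Off-line algorithms for rank statistics are treated in [Even-Zohar (21)]. The nearest earlier classification is that of database queries under updates [Berkholz (17)]. Related lower bounds are known for range updates [Lau (21)] and for path and star queries [Wang (26)]. Those bounds rest on hypotheses such as the on-line matrix-vector conjecture of [Henzinger (15)]. They also do not address the cancellations that can occur when a statistic is a linear combination of pattern counts.

The dimension $d\ge2$ and the statistic are fixed throughout, and $\tilde O$ hides powers of $\log N$. Algorithms are deterministic. An *on-line* algorithm reports the statistic of the first $t$ observations before it reads observation $t+1$, and its time is the total for $N$ observations. Except in Section 7 we use Shamos's machine, a RAM with one real number in each cell and exact unit-cost arithmetic. The lower bounds remain true if it also has the floor function and any analytic functions of boundedly many arguments.

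## 2. Rank Polynomials

A *sample* consists of points $p_1,\dots,p_N$ in $\mathbb R^d$, no two agreeing in any coordinate, with positive weights $w_1,\dots,w_N$. We write $p<_aq$ if $p$ precedes $q$ in coordinate $a$, and use square brackets for the indicator of a condition.

An *arrangement* of a finite set of labels is a list of $d$ linear orders on it. Every tuple of distinct sample points has an arrangement $\sigma$. A *kernel of order $n$* assigns to each arrangement of $\{1,\dots,n\}$ a real polynomial in $w_1,\dots,w_n$ divisible by $w_1\cdots w_n$, and is invariant under relabeling. A *rank polynomial* is a finite sum

$$f=\sum_{n\ge0}\ \sum_{i_1<\dots<i_n}h_n\big(\sigma(p_{i_1},\dots,p_{i_n});\,w_{i_1},\dots,w_{i_n}\big), \tag{2.1}$$

where $h_n$ is a kernel of order $n$. The last nonzero $h_n$ is the *leading kernel*, and its order is the order of $f$.

Apart from normalization, every weighted U- or V-statistic with a rank kernel has this form, as one sees by grouping its terms according to the set of observations they involve. The same grouping shows that products of rank polynomials are rank polynomials.

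Call $f$ *marginal* if its kernels depend on just one of the $d$ orders. Call it *elementary* if it is a polynomial in marginal rank polynomials and rank polynomials of order at most two. With unit weights a marginal statistic is only a polynomial in $N$. In the plane the elementary statistics then reduce to polynomials in $N$ and Kendall's $S$, the number of concordant pairs less the number of discordant ones.

**Theorem 2.1** *An elementary rank polynomial can be computed on-line in $\tilde O(N)$ time.*

Proof: Weighted points can be stored so that insertions, and queries for the total weight in an orthant, take polylogarithmic amortized time [Bentley (80a), Bentley (80b)]. When $p_t$ arrives, the change in a rank polynomial of order at most two is determined by $w_t$ and by sums of powers of the old weights over the orthants at $p_t$.

A marginal rank polynomial is a linear combination of sums of $w_{i_1}^{\nu_1}\cdots w_{i_n}^{\nu_n}$ over $p_{i_1}<_a\dots<_ap_{i_n}$. Give observation $i$ the matrix with rows and columns $0,\dots,n$ that has ones on the diagonal, $w_i^{\nu_j}$ in position $(j-1,j)$, and zeros elsewhere. The sum is the $(0,n)$ entry of the product of these matrices in sorted order. A balanced tree maintains this product in $O(\log N)$ time per insertion. □

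## 3. Exchanges and Forks

To prove a converse we need a local sign that a statistic is not elementary. Let $h$ be a function on the arrangements of $n$ labels. At an arrangement in which $p$ and $q$ are adjacent in order $a$, define $\Delta^a_{pq}h$ to be the value with $p$ just before $q$, less the value with $q$ just before $p$. Differences in distinct orders commute.

We say that $h$ has a *$k$-fork centered at $p$* if, at some arrangement,

$$\Delta^{a_1}_{pq_1}\cdots\Delta^{a_k}_{pq_k}h\neq0, \tag{3.1}$$

where the coordinates $a_j$ are distinct and the *partners* $q_j$ are distinct. A *fork* is a 2-fork. The simplest example is $[q<_1p]\,[r<_2p]$, whose sum over all triples gives Spearman's statistic.

Call $h$ *split* if it is a product of functions $h_B$ over the blocks $B$ of a partition of the labels, where each $h_B$ depends only on the arrangement of $B$ and, unless $|B|=2$, on only one of its orders.

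**Theorem 3.1** *A real function on arrangements has no fork if and only if it is a linear combination of split functions.*

Proof: A fork in a split function would need three labels in a block that depends on two orders, so there is none.

For the converse we use induction on $n$, the case $n\le2$ being trivial. Let $h$ have no fork. Call $(\{p,q\},\{a,b\})$, with $a\ne b$, a *link* of $h$ if $G=\Delta^a_{pq}\Delta^b_{pq}h$ is not identically zero. We first remove the links.

Fix a link and let $R$ be the set of the other labels. Let $\sigma^\circ$ be the result of moving $p$ and $q$ in front of $R$ in every order of $\sigma$, keeping their relative positions. This can be done by exchanging $p$ or $q$ with adjacent members of $R$.

Since $h$ has no fork, such exchanges leave $\Delta^a_{pq}h$ unchanged when made in any order other than $a$. They leave $\Delta^b_{pq}h$ unchanged when made in any order other than $b$. Hence $G(\sigma)=G(\sigma^\circ)$ wherever $G$ is defined. Extend $G$ to all arrangements by this formula, and put

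$$h^*=[p<_aq]\,[p<_bq]\,G .$$

Once the relative positions of $p$ and $q$ are fixed, $G$ is a function on the arrangements of $R$. It is a signed sum of four values of $h$ with $p$ and $q$ in front, so each of its forks or links gives one of $h$. By induction it is a combination of split functions, and therefore so is $h^*$.

Every link of $h^*$ is a link of $h$. For pairs inside $R$ we have just seen this. Exchanging one of $p,q$ with a member of $R$ does not change $h^*$. Finally, $\Delta^{a'}_{pq}\Delta^{b'}_{pq}h^*$ is either zero or the difference of $h$ at $\sigma^\circ$, in the pair $p,q$, across all the orders in $\{a,b,a',b'\}$. This vanishes unless $(\{p,q\},\{a',b'\})$ is a link of $h$.

Since $\Delta^a_{pq}\Delta^b_{pq}h^*=G$, the function $h-h^*$ has fewer links than $h$, and it has no fork. Repeating the step, we may assume that $h$ has neither forks nor links.

We finish with the familiar analysis-of-variance expansion. Regard $h$ as a function of untied coordinates $x_{pa}$, for labels $p=1,\dots,n$, where each $x_{pa}$ is either positive or equal to $-p$. Let $E_{pa}$ substitute $-p$ for $x_{pa}$, and let $D_{pa}=1-E_{pa}$. These operators commute, so

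$$h=\sum_T\ \prod_{(p,a)\in T}D_{pa}\prod_{(p,a)\notin T}E_{pa}\ h. \tag{3.2}$$

For $a\ne b$, the quantity $D_{pa}D_{pb}h$ telescopes into differences $\Delta^a_{pq}\Delta^b_{pr}h$, all of which vanish. In each surviving term of (3.2), the sets $B_a=\{p:(p,a)\in T\}$ are therefore disjoint. At positive coordinates that term depends only on order $1$ on $B_1$, order $2$ on $B_2$, and so on. Expanding it in the indicator functions of these orders expresses it as a combination of split functions. □

**Theorem 3.2** *If a rank polynomial $f$ is not elementary, there is an elementary $f_0$ such that the leading kernel of $f-f_0$ has a fork.*

Proof: Suppose that the leading kernel $h_n$ has no fork. Apply Theorem 3.1 to the coefficient of each monomial in the weights. This writes $h_n$ as a linear combination of terms

$$\prod_B\Big(h_B\prod_{j\in B}w_j^{\nu_j}\Big),\qquad \nu_j\ge1 .$$

In each term, replace the factor for $B$ by its sum over all assignments of distinct observations to $B$. That sum is marginal or has order at most two, so the resulting combination is elementary. The assignments that use $n$ distinct observations contribute $n!$ times the leading part of (2.1), and the others have lower order. We can thus lower the order of $f$ by subtracting an elementary rank polynomial. Since $f$ is not elementary, this process must stop at a fork. □

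## 4. Lower Bounds for Weighted Samples

Fix the points and two times $s<t$. Call observations $1,\dots,s$ *old*, with weights $z$, and observations $s+1,\dots,t$ *new*, with weights $u$. The value due at time $t$ is a polynomial $f(z,u)=\sum_\alpha c_\alpha(z)u^\alpha$.

Let $V(z)\subseteq\mathbb R^s$ be the span of the gradients $\nabla c_\alpha(z)$. Equivalently, it is the span of the vectors $\nabla_zf(z,u)$ as $u$ ranges over any nonempty open set. Let $\rho$ be the largest dimension of $V(z)$ over all real $z$, positive or not.

The next theorem adapts the rank argument of [Abelson (80)] for distributed computation. Related counts of independent parameters are used for preconditioning in [Winograd (70)] and for dynamic algebraic problems in [Frandsen (01)].

**Theorem 4.1** *For almost every weight vector, an on-line algorithm for $f$ takes $\Omega(\rho)$ steps between reading observation $s+1$ and reporting the value at time $t$. The constant depends only on the machine.*

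Proof: An analytic function on a connected open set is either constant or avoids the integers outside a closed null set. By induction on $j$, there is therefore an open set of weight vectors, of full measure, on which the first $j$ instructions, their addresses and their floor values are locally constant, and all computed values are analytic. So almost every $(z_0,u_0)$ has a neighborhood on which the whole run is the same.

Suppose that the algorithm reads $m$ cells while it handles the new observations. Let $v_1(z),\dots,v_m(z)$ be their contents just before observation $s+1$ is read. Near $(z_0,u_0)$ we have

$$f(z,u)=\Phi(v_1(z),\dots,v_m(z),u)$$

with $\Phi$ analytic. By the chain rule, $V(z_0)$ lies in the span of the $m$ vectors $\nabla v_j(z_0)$. Also $\dim V(z_0)=\rho$ unless $z_0$ is a zero of a certain nonzero minor. Hence $m\ge\rho$ almost everywhere, and each step reads a bounded number of cells. □

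Let $g$ be a real function on the arrangements of $\{0,1,\dots,n\}$. We say that $f$ *exposes* $g$ if there is a real number $\zeta$ with the following property. For every sample, all $s<t$, and every $n$-tuple $Q$ of distinct new points, the vector $(g(p_i,Q))_{i\le s}$ lies in $V(\zeta,\dots,\zeta)$.

By a *random sample* we mean independent points with a common density that is bounded away from zero on some cube, together with weights that are independent of the points and have a joint density. Uniform points, for which the null hypothesis of independence holds, are an example.

**Theorem 4.2** *Let $k\ge2$. If $f$ exposes a function with a $k$-fork centered at $0$, then every on-line algorithm for $f$ takes $\Omega(N^{2-1/k})$ expected time on a random sample.*

Proof: Renumber so that the partner in coordinate $j$ is label $j$, for $j\le k$. Choose boxes $B_0,\dots,B_n$ in the cube whose projections are disjoint and ordered as in the arrangement of the fork, except that $B_0$ and $B_j$ share one interval $I_j$ in coordinate $j$. For $p\in B_0$ and $Q\in B_1\times\dots\times B_n$, the value $g(p,Q)$ depends only on the $k$ comparisons $[p<_jq_j]$. Its alternating sum over their $2^k$ outcomes is some $\delta\ne0$.

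Cut each $I_j$ into $m=\lfloor N^{1/k}\rfloor$ equal pieces, and each piece into thirds. Take $s\ge N/2$ and $t=s+nm$. Call $i\in\{1,\dots,m\}^k$ *good* if the following conditions hold.

1. There is an old point in each of the $2^k$ *corner cells* of $B_0$, obtained by confining each coordinate $j\le k$ to the left or the right third of piece $i_j$.
2. For each $j\le k$, there is a new point in $B_j$ whose coordinate $j$ lies in the middle third of piece $i_j$.
3. There is a new point in each of $B_{k+1},\dots,B_n$.

A corner cell has probability $\Omega(1/N)$, and each of the other $n$ regions has probability $\Omega(1/m)$. Allot a separate group of $\lfloor N/2^{k+1}\rfloor$ old points to each corner cell, and a separate group of $m$ new points to each other region. By independence, $i$ is good with probability bounded below by a positive constant.

For each good $i$, choose a tuple $Q_i$ from conditions 2 and 3, and one old point in each corner cell. Let $\lambda_i$ be the linear form on $\mathbb R^s$ that takes the alternating sum of the entries at those old points.

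Apply $\lambda_i$ to the vector $g(\cdot,Q_{i'})$. If $i'=i$, the corner points realize all $2^k$ outcomes, and we obtain $\delta$. If $i'_j\ne i_j$ for some $j$, corner points from cells that differ only in direction $j$ give the same outcomes, and we obtain $0$. The vectors $g(\cdot,Q_i)$ are thus linearly independent, and $\rho$ is at least the number of good $i$. Its expectation is $\Omega(m^k)=\Omega(N)$.

The second half of the sample contains $\Omega(N/m)$ disjoint stretches of length $nm$. Apply Theorem 4.1 to each of them and add. □

**Theorem 4.3** *If a rank polynomial is not elementary, every on-line algorithm that computes it for weighted samples takes $\Omega(N^{3/2})$ expected time on a random sample.*

Proof: By Theorems 2.1 and 3.2 we may assume that the leading kernel $h$ has a fork. Let its order be $n+1$, with labels $0,\dots,n$ and the fork centered at $0$. Choose a monomial $w_1^{\nu_1}\cdots w_n^{\nu_n}$ whose coefficient $\gamma(\sigma;w_0)$ in $h$ has a nonzero difference (3.1). That difference is a polynomial in $w_0$ without constant term, so its derivative is nonzero at some $\zeta$. The function $g=\partial\gamma/\partial w_0$, evaluated at $\zeta$, then has a fork centered at $0$.

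Given $Q=(q_1,\dots,q_n)$, consider the coefficient of $u_{q_1}^{\nu_1}\cdots u_{q_n}^{\nu_n}$ in $f(z,u)$. Every $\nu_j$ is positive, and no term of $f$ involves more than $n+1$ observations. The coefficient is therefore

$$\text{constant}+\sum_{i\le s}\gamma\big(\sigma(p_i,Q);z_i\big).$$

Its gradient at $(\zeta,\dots,\zeta)$ is $(g(p_i,Q))_{i\le s}$. So $f$ exposes $g$, and Theorem 4.2 applies with $k=2$. □

Theorems 2.1 and 4.3 together leave a gap: no rank polynomial has an on-line exponent strictly between $1$ and $3/2$.

## 5. The Complexity of CDF Statistics

For the family that contains Shamos's three examples, the exponent can be found exactly. For $A\subseteq\{1,\dots,d\}$, let $F_A(p)$ be the total weight of the observations that precede $p$ in every coordinate of $A$. Thus $F_\emptyset$ is the total weight $W$, and $F_a(p_i)$ is a weighted rank. A *CDF statistic* is a rank polynomial of the form

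$$\sum_{i=1}^N w_i\,\varphi\big(F(p_i)\big), \tag{5.1}$$

where $\varphi$ is a polynomial in the $2^d$ components of $F=(F_A)$. Orthant sums evaluate (5.1) off-line in $\tilde O(N)$ time.

The *term rank* of a monomial $F_{A_1}\cdots F_{A_m}$ is the largest number of its factors that can be assigned distinct coordinates $a_j\in A_j$. Let $\kappa$ be the largest term rank of a monomial of $\varphi$. We ignore the trivial case $\kappa=0$.

**Theorem 5.1** *A CDF statistic can be computed on-line in $\tilde O(N^{2-1/\kappa})$ time, and in $O(N^{2-1/d})$ time.*

Proof: We begin with a standard structure, a $k$-d tree with deferred updates (compare [Lau (21)]). It holds $n$ fixed points of $\mathbb R^k$, each with a weight $w_i$ and counters $t_{i1},\dots,t_{im}$. It maintains $\sum_iw_i\prod_jt_{ij}$ while we add a number to one counter of every point in a box.

Each node stores the sums $M_K=\sum w_i\prod_{j\in K}t_{ij}$ over its points, for all $K\subseteq\{1,\dots,m\}$, and the increments not yet passed to its children. Adding $w$ to counter $j$ throughout a node adds $wM_{K\setminus\{j\}}$ to each $M_K$ with $j\in K$. A box visits $O(n^{1-1/k})$ nodes if $k\ge2$ [Lee (77)], and $O(\log n)$ nodes if $k=1$.

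Treat each monomial $F_{A_1}\cdots F_{A_m}$ separately, multiplying in any powers of $W$ at the end. Consider first a fixed group of $n$ observations, with counters $t_{ij}=F_{A_j}(p_i)$. A new observation increments counter $j$ on an orthant. This is a box in $\mathbb R^d$, so the update can be made in $O(n^{1-1/d})$ time.

Now let the monomial have term rank $k$. By König's theorem on bipartite matchings, there are a set $C$ of coordinates and a set $J$ of factors, with $|C|+|J|=k$, such that $A_j\subseteq C$ for all $j\notin J$.

For $j\in J$, rank the group from the top in each coordinate of $A_j$. Choose a power of two for each such coordinate, cut the ranks into runs of that length, and intersect the runs. The possible choices give $O(\log^dn)$ partitions of the group. The set on which a new observation increments counter $j$ is a disjoint union of classes, at most one from each partition.

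Write counter $j$ as a sum of subcounters, one for each partition, and multiply out. In each of the polylogarithmically many products, factor $j\in J$ is incremented only on classes of one partition. Number the points so that those classes are intervals, and use this number as a coordinate. Together with $C$ we have $k$ coordinates, in which every increment is on a box. The update thus takes $\tilde O(n^{1-1/k})$ time.

Finally, following [Bentley (80b)], keep the observations in groups whose sizes are distinct powers of two, merging and rebuilding groups of equal size. The initial counters are orthant sums. Each observation takes part in $O(\log N)$ rebuildings, so these cost $\tilde O(N)$ in all. Summing the update times over the group sizes gives both bounds. □

**Theorem 5.2** *Every on-line algorithm for a CDF statistic of weighted samples takes $\Omega(N^{2-1/\kappa})$ expected time on a random sample.*

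Proof: The case $\kappa=1$ is trivial, so let $\kappa\ge2$. Fix real numbers $u_1,\dots,u_n$. Give these weights to a tuple $Q$ of new points, give weight zero to the other new points, and let $F^Q$ denote $F$ computed from $Q$ alone. At $z=0$, the derivative of (5.1) with respect to the weight of an old point $p$ is

$$g(p,Q)=\varphi\big(F^Q(p)\big)+\sum_{j}u_j\sum_A\frac{\partial\varphi}{\partial F_A}\big(F^Q(q_j)\big)\prod_{a\in A}[p<_aq_j]. \tag{5.2}$$

So the statistic exposes $g$, with $\zeta=0$. Term $j$ of the sum is unaffected when $p$ is exchanged with any point other than $q_j$. A difference (3.1) with $\kappa\ge2$ partners therefore annihilates the sum, and it suffices to find a $\kappa$-fork of $\varphi(F^Q(p))$ centered at $p$.

Let $e_A$ be the unit vectors of $\mathbb R^{2^d}$. A point that precedes $p$ in exactly the coordinates of a set $\Gamma$ contributes its weight times $b_\Gamma=\sum_{A\subseteq\Gamma}e_A$ to $F^Q(p)$. By triangularity the $b_\Gamma$ form a basis. Likewise, for fixed $a$, the vectors $b_\Gamma-b_{\Gamma\setminus\{a\}}$ with $a\in\Gamma$ span all the $e_A$ with $a\in A$.

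By the definition of $\kappa$, there are sets $A_1,\dots,A_\kappa$ and distinct coordinates $a_j\in A_j$ such that the mixed derivative of $\varphi$ in the directions $e_{A_1},\dots,e_{A_\kappa}$ is not identically zero. By multilinearity there are sets $\Gamma_j\ni a_j$ such that the mixed derivative in the directions $v_j=b_{\Gamma_j}-b_{\Gamma_j\setminus\{a_j\}}$ is nonzero at some point $y$. We can then choose $u_1,\dots,u_\kappa$ so that

$$\sum_{K\subseteq\{1,\dots,\kappa\}}(-1)^{|K|}\,\varphi\Big(y+\sum_{j\in K}u_jv_j\Big)\ne0. \tag{5.3}$$

For $j\le\kappa$, let $q_j$ precede $p$ in exactly the coordinates $\Gamma_j\setminus\{a_j\}$, and follow it immediately in coordinate $a_j$. Exchanging the two there adds $u_jv_j$ to $F^Q(p)$. Complete $Q$ with one point in each orthant at $p$, preserving these adjacencies, and choose the weights of the added points so that $F^Q(p)=y$. Negative values do no harm, since we are only evaluating polynomials. Now (5.3) is a $\kappa$-fork, and Theorem 4.2 applies. □

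The cost of a statistic can now be read from its formula.

a. Kendall's Statistic. In the plane $\varphi=F_{12}$ counts the concordant pairs, and $\kappa=1$. The usual estimate of its variance needs the sum of the squared concordances of the individual points, for which $\varphi=(W-F_1-F_2+2F_{12})^2$ and $\kappa=2$.

b. Spearman's Statistic. Here $\varphi=F_1F_2$, and the other ingredients of the coefficient are marginal. The $d$-variate form [Schmid (07)] uses $F_1\cdots F_d$.

c. Hoeffding's Statistic [Hoeffding (48)]. Here $\varphi=(WF_{12}-F_1F_2)^2$. The unbiased version adds terms of lower degree, which do not change $\kappa$. The $d$-variate form [Blum (61)] uses $(W^{d-1}F_{1\dots d}-F_1\cdots F_d)^2$.

d. A Chained Statistic. One can compare each variable with its predecessors, as is done for distance covariance in [Matteson (17)]. This suggests

$$\varphi=\sum_{a=2}^d\big(WF_{1\dots a}-F_{1\dots a-1}F_a\big)^2. \tag{5.4}$$

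The two factors of $F_a^2$ compete for one coordinate, so $\kappa=3$ for every $d\ge3$.

| Statistic | $\kappa$ | Lower bound | Upper bound |
|---|---|---|---|
| Kendall | 1 | $\Omega(N)$ | $\tilde O(N)$ |
| Squared concordances | 2 | $\Omega(N^{3/2})$ | $O(N^{3/2})$ |
| Spearman, Hoeffding | 2 | $\Omega(N^{3/2})$ | $O(N^{3/2})$ |
| Spearman, Hoeffding in $d$ variables | $d$ | $\Omega(N^{2-1/d})$ | $O(N^{2-1/d})$ |
| Chained, $d\ge3$ | 3 | $\Omega(N^{5/3})$ | $\tilde O(N^{5/3})$ |

Table 5.1. On-line Time for Weighted Samples

## 6. Measures of Dependence

We can now ask what the extra time buys. Consider distributions $\mu$ with a positive continuous density on the unit cube. Draw $N$ independent points from $\mu$ and give each the weight $1/N$. By the law of large numbers for U-statistics, a rank polynomial $f$ converges to a *population value* $\theta_f(\mu)$. For a CDF statistic this is $\int\varphi(F)\,d\mu$, where $F$ now consists of the distribution functions of $\mu$.

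We say that $f$ *characterizes independence* if, among these distributions, $\theta_f(\mu)$ equals its value at the uniform distribution only when the coordinates are mutually independent. The chained statistic does so, because its population value vanishes only if $F_{1\dots a}=F_{1\dots a-1}F_a$ everywhere, for each $a$. In the plane it is Hoeffding's statistic.

**Theorem 6.1** *A rank polynomial that characterizes independence needs $\Omega(N^{3/2})$ time on-line for weighted samples. In the plane, Hoeffding's statistic attains this bound.*

Proof: Let $\mu$ have density $1+\frac12\cos2\pi x_1\cos2\pi x_2$. Its coordinates are dependent. It is invariant under the reflection of any one coordinate, so all arrangements of two independent points are equally likely. A rank polynomial of order at most two therefore has the same population value at $\mu$ as at the uniform distribution. So does a marginal one. Population values respect sums and products, and hence no elementary rank polynomial characterizes independence. Apply Theorems 4.3 and 5.1. □

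The lower bound covers, in particular, the weighted forms of the coefficients of [Blum (61)] and [Bergsma (14)].

In three or more dimensions the chained statistic has exponent $5/3$. No CDF statistic can do the same job with a smaller one.

**Theorem 6.2** *For $d\ge3$, a CDF statistic that characterizes independence has $\kappa\ge3$. For weighted samples, the least on-line time of such a statistic is therefore $N^{5/3}$, up to logarithmic factors.*

Proof: Suppose that $\kappa\le2$, and call the first three coordinates $x,y,z$. Let $H(x,y,z)$ be smooth, with compact support in $(0,1)^3$ and $|H_{xyz}|<1$, where subscripts on $H$ denote derivatives. Let $\mu_H$ have density $1+H_{xyz}$.

Call $F_A$ *full* if $A\supseteq\{1,2,3\}$. Under $\mu_H$, a full $F_A$ is $xyz+H$ times the remaining coordinates of $A$. Every other $F_A$ is the product of the coordinates of $A$. In particular, $\mu_H$ is dependent whenever $H\ne0$.

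Discard the factors $F_\emptyset=1$. If a monomial of $\varphi$ has a full factor, its other factors have term rank at most one, since a matching of two of them would leave one of $x,y,z$ free. So there is at most one other factor, or the other factors form a power of a single $F_a$. The monomial is thus a product of two full factors, or one full factor times a monomial in the coordinates that is not divisible by $xyz$.

Integrating out coordinates $4,\dots,d$, we obtain

$$\theta(\mu_H)-\theta(\mu_0)=L(H)+\Psi(H)+c\int H^2H_{xyz},\qquad \Psi(H)=c\int H^2+\int gHH_{xyz}. \tag{6.1}$$

Here $L$ is linear, $c$ is a constant, and $g$ is a polynomial in which the coefficient of $xyz$ is $2c$.

The admissible nonzero $H$ form a polygonally connected set. If the statistic characterizes independence, the left side of (6.1) has one strict sign on this set. Adding its values at $H$ and $-H$, and scaling, shows that $\Psi$ has one strict sign on all nonzero smooth $H$ of compact support.

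Integration by parts gives

$$2\int gHH_{xyz}=\int\big(g_xH_yH_z+g_yH_xH_z+g_zH_xH_y\big)-\int g_{xyz}H^2 .$$

If $g$ is constant, then $c=0$ and $\Psi=0$, a contradiction. Otherwise suppose, say, that $g_x\not\equiv0$. Choose a smooth $\chi$ of compact support with $\int g_x\chi^2\ne0$, and let $H=\chi\cos(t(y\pm z))$. Then

$$\Psi(H)=\pm\frac{t^2}4\int g_x\chi^2+O(t),$$

which takes both signs for large $t$. This is again a contradiction. The time bounds follow from Theorems 5.1 and 5.2 and the statistic (5.4). □

## 7. Unweighted Samples

The argument of Section 4 needs real weights. Without them we do not prove an unconditional lower bound, but forks still mark the boundary between the easy statistics and a well-studied graph problem.

In this section the machine is an ordinary RAM with words of $O(\log N)$ bits. An *unweighted rank statistic* is a sum (2.1) whose kernels take rational numbers as values. Its *running values* are its values on the $N$ initial segments of a sample, and we allow the algorithm to see the whole sample in advance. The *pair counts* are the numbers of pairs in each of the $2^{d-1}$ relative positions. A polynomial in $N$ and the pair counts takes $\tilde O(N)$ time by the method of Theorem 2.1.

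The *edge-triangle problem* is to count the triangles through each edge of a graph with $m$ edges. It can be solved in $O(m^{1.41})$ time [Alon (97), Duraj (20)], and no nearly linear algorithm is known even for detecting one triangle. [Duraj (20)] proved it equivalent to counting inversions in ranges of an array, and the dyadic decomposition in Theorem 7.2 follows that paper.

**Theorem 7.1** *Let $f$ be an unweighted rank statistic that is not a polynomial in $N$ and the pair counts, and let $\beta\ge1$. If its running values can be computed in $\tilde O(N^\beta)$ time, then the edge-triangle problem can be solved in $\tilde O(m^\beta)$ time.*

Proof: The proofs of Section 3 work over the rationals and with all weights equal to one. After subtracting a polynomial in $N$ and the pair counts, we may therefore assume that the leading kernel $h$, of order $n+1$, has a fork. Take boxes $B_0,\dots,B_n$ as in Theorem 4.2, with $k=2$.

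Given a sequence of points in these boxes, compute the running values of the subsequence in each subset of the boxes. Inclusion and exclusion yields, at every moment, the sum of $h$ over the tuples with one point in each box.

Begin with one point in each of $B_3,\dots,B_n$. For $p\in B_0$, $q\in B_1$ and $r\in B_2$, the kernel is

$$c_0+c_1[q<_1p]+c_2[r<_2p]+\delta\,[q<_1p]\,[r<_2p],\qquad\delta\ne0.$$

Balanced trees maintain the sums of the first three terms. So we know, at every moment, the number $Z$ of triples with $q<_1p$ and $r<_2p$.

Let the graph have vertices $1,\dots,v$, none isolated, and rescale $I_1$ and $I_2$ to $(0,v+2)$. Break all ties by small perturbations. For each ordered pair $(i,j)$ of adjacent vertices, insert a point of $B_0$ with first coordinates $(i+\frac12,j+\frac12)$.

To *probe* $i$, insert points of $B_1$ with first coordinates $i$ and $i+1$, and subtract the second increase in $Z$ from the first. The result is the sum, over the neighbors $j'$ of $i$, of the number of points of $B_2$ whose second coordinate is below $j'+\frac12$.

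Process each vertex $s$ as follows.

1. Probe every neighbor of $s$.
2. For each neighbor $j$ of $s$, insert a point of $B_2$ with second coordinate $j$. Then probe every neighbor again.
3. For each neighbor $j$ of $s$, insert a point of $B_2$ with second coordinate $j+1$. Then probe every neighbor a third time.

If the three probes of $i$ return $\pi_0,\pi_1,\pi_2$, then $(\pi_1-\pi_0)-(\pi_2-\pi_1)$ is the number of common neighbors of $i$ and $s$. The sequence has $18m+O(1)$ points and does not depend on any of the answers. □

**Theorem 7.2** *If the edge-triangle problem can be solved in $\tilde O(m^\beta)$ time, with $\beta\ge1$, then the running values of every unweighted rank statistic of order three can be computed in $\tilde O(N^\beta)$ time.*

Proof: It suffices to count, for each $t$, the triples $i<j<t$ with a prescribed arrangement. Treat arrival time as a further coordinate. Each of the three pairs of roles then imposes $d+1$ strict inequalities between ranks.

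For binary integers of equal length, $x<y$ holds exactly when there is a string $\xi$ such that $\xi0$ begins $x$ and $\xi1$ begins $y$, and this string is unique. Call a list of $d+1$ such strings a *key*. An observation in a given role has $O(\log^{d+1}N)$ keys for each pair containing that role. Two observations satisfy the inequalities for a pair exactly when they share a key, and then they share only one.

Form a tripartite multigraph whose vertices are the keys that occur, with one part for each pair of roles. In each role, let an observation join each of its keys for one pair to each of its keys for the other. The desired triples correspond one-to-one with the triangles, and we need the count through each edge contributed in the third role. Expanding the multiplicities on the other two sides in binary reduces this to $O(\log^2N)$ simple graphs with $\tilde O(N)$ edges each. □

Spearman's sum of squared rank differences has order three. It is not a function of $N$ and $S$: the permutations 2143 and 2314 each have two inversions, but their sums are 4 and 6. Computing Spearman's coefficient on all initial segments of an ordinary sample is therefore equivalent, up to logarithmic factors, to the edge-triangle problem.

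## 8. Summary

Statistics that cost the same off-line can differ by a power of $N$ on-line. Among rank polynomials of weighted samples, the cheap ones are exactly the elementary ones, and none of these characterizes independence. For CDF statistics a matching number determines the exponent. It also points to a measure of mutual dependence whose exponent, $5/3$, does not grow with the dimension and is the least possible in that family for $d\ge3$.

Three questions remain open. For unweighted samples we have only a reduction from triangle counting. Outside the CDF family we do not know the exact exponents of the non-elementary statistics. Finally, for $d\ge3$, the least exponent of a general rank polynomial that characterizes independence has been placed only between $3/2$ and $5/3$.
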